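\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Optimal Gaussian measurements with feed-forward\\ for single-photon detection and filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-photon quantum filters have been compared by simulation for a few arrangements of detectors. Here the comparison is made over all Gaussian receivers, that is, all networks of interferometers, squeezers and homodyne detectors with feed-forward. Four settings are treated. 1) For every binary decision between two states in the span of the vacuum and one photon in a known pulse, one homodyne measurement is optimal. This gives the exact Gaussian error probabilities, about $0.101$ for $(|0\rangle\pm|1\rangle)/\sqrt2$ and $0.258$ for $|0\rangle$ against $|1\rangle$ at equal priors. It also separates Gaussian receivers from Wigner-positive measurements. 2) For testing any multimode state with at most one photon against the vacuum, homodyne detection of the eigenmodes maximizes both relative entropies and the R\'enyi divergences of order up to two. 3) For a two-level atom that starts in its ground state, is driven by one photon and receives no feedback, a phase-matched homodyne detector is the best causal Gaussian receiver for heralding excitation, at every efficiency. 4) For $N$ lossless photons in orthogonal pulses, the largest relative entropy of the vacuum record with respect to the photon record is $N(\gamma+\log2)$, with $\gamma$ Euler's constant, if the receiver lacks either feed-forward or coupling between the pulses. A receiver that has both exceeds this value already for $N=2$.
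\end{abstract}

Keywords: quantum filtering; single-photon state; Gaussian measurements; feed-forward; homodyne detection; state discrimination

\section{Introduction}

A quantum filter gives the state of an open system conditioned on a measurement of its output field. The choice of that measurement is part of the design, and different choices give very different trajectories. Filters for single-photon inputs were derived by Gough, James, Nurdin and Combes \cite{GJNC} and extended to Fock states in \cite{BC}. Their standard application is the excitation of a two-level atom, for which a Gaussian pulse reaches an unconditional probability of about $0.8$ \cite{WMSS}. The photon-counting trajectories of this model are known in closed form \cite{Dab}.

Dong, Zhang and Amini \cite{DZA} placed a beam splitter behind the atom, derived the filters for four pairs of detectors, and asked which arrangement is better. They answered by simulation. Their homodyne arrangements belong to a much larger class, in which one may use any number of detectors, interferometers and squeezers, store light, and adapt all settings to earlier outcomes. We call these Gaussian receivers. Their optimum is the benchmark that a non-Gaussian detector has to beat.

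This optimum is known in few cases. Takeoka and Sasaki \cite{TS} proved that homodyne detection is optimal for two coherent states. Roberson et al.\ \cite{Rob} extended this to certain mixtures of Gaussian states. Their proof bounds the performance by the distance between Wigner functions, as do Sabapathy and Winter \cite{SW}, who also ask how Gaussian, Wigner-positive and unrestricted measurements compare. Recent work determines Gaussian-measured divergences and Stein exponents for classes of Gaussian states \cite{TLGA,GRTAL}. A single photon is not a Gaussian state, and the Wigner bound turns out to be far from tight for it. Izumi, Neergaard-Nielsen and Andersen \cite{INA} noted that the Gaussian limit was unknown even for the states $(|0\rangle\pm|1\rangle)/\sqrt2$, and benchmarked their experiment against static homodyne detection instead.

In this paper we determine the Gaussian limit, with arbitrary feed-forward, for every pair of states in the span of $|0\rangle$ and $|1\rangle$ and every prior (Theorem \ref{th:pure}). This settles the question in \cite{INA}. It also shows that Wigner-positive measurements are strictly stronger than Gaussian receivers; we know of no earlier separation of these two classes. Theorem \ref{th:mixed} gives the optimal divergences between the vacuum and a mixed photon. Theorem \ref{th:filter} answers the design question of \cite{DZA} for heralded excitation, over all causal Gaussian receivers. Theorem \ref{th:many} treats several photons. There, interference alone and feed-forward alone leave the Stein exponent unchanged, but together they raise it.

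The one-photon proofs represent a receiver by a martingale with a fixed budget of quadratic variation. For adaptive homodyne detection of one mode, this description goes back to Wiseman \cite{W95,W96}. Feedback protocols that purify a zero- or one-photon state rapidly were studied by Chiruvelli and Jacobs \cite{CJ}. The opposition between radial and tangential motion, which underlies Lemma \ref{le:convex} and Remark \ref{re:reverse}, is known in martingale control; see Cox and Robinson \cite{CR}.

The paper is organized as follows. Section \ref{se:pre} defines the receivers and the ways of comparing them. Subsection \ref{ss:normal} reduces every receiver to a normal form. Pure and mixed photons are treated in subsections \ref{ss:pure} and \ref{ss:mixed}, the atom in subsection \ref{ss:atom}, and several photons in subsection \ref{ss:many}. Section \ref{se:con} concludes, and the Appendix evaluates two integrals.

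\emph{Notation}. $|0\rangle$ is the vacuum and $\dag$ is the adjoint. The inner product $\langle u,v\rangle=u^\dag v$ is linear in $v$. The variables $G,G_1,G_2,\dots$ are independent real standard normal. Logarithms are natural, and $\gamma$ is Euler's constant.

\section{Preliminary}\label{se:pre}

\subsection{Continuous-mode single-photon state}

Let $B^\dag(f)$ create a photon with square-integrable wave packet $f$, which may extend over several channels. Put $|1_f\rangle=B^\dag(f)|0\rangle$ and $X(f)=B(f)+B^\dag(f)$, so that $[X(f),X(f')]=2i\,\mathrm{Im}\langle f,f'\rangle$. A mode is a unit vector $f$, and homodyne detection of $f$ is the measurement of $X(f)$. The local oscillator phase is part of $f$.

We represent a mode on $L^2(\mathbb R)$ with the standard Gaussian measure, with $X(f)$ acting as multiplication by $x$. Then $B^\dag(f)^n|0\rangle$ is the monic Hermite polynomial of degree $n$. In particular,
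\begin{equation}\label{eq:hermite}
|0\rangle\mapsto1,\qquad |1_f\rangle\mapsto x,\qquad B^\dag(f)^2|0\rangle\mapsto x^2-1 .
\end{equation}

\subsection{Gaussian receivers}

\begin{definition}
A \emph{Gaussian receiver} acts on the signal field and on vacuum ancillas in a bounded number of rounds. In each round it applies a Gaussian unitary to finitely many undetected modes and then homodyne detects one mode. The unitary and the mode may depend measurably on all earlier outcomes. The receiver is \emph{static} if they do not.
\end{definition}

With classical processing of the record, these are the GOCC protocols of \cite[Definition 1]{SW}. They include squeezed ancillas, Gaussian channels, heterodyne detection and weak Gaussian measurements. Limits of such protocols are also admitted in \cite{SW}, and our bounds on error probabilities pass to these limits.

\subsection{Comparison of measurements}

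Let $Q$ be the law of the record when the signal is the vacuum, and $P$ its law when the signal is $\rho$. We write $\E$ for expectation under $Q$, $\E_P$ for expectation under $P$, and $\Lambda=\Lambda_\rho=dP/dQ$. Linearity defines $\Lambda_M$ for Hermitian trace-class $M$. For states $\rho_0,\rho_1$ with priors $q_0,q_1$, the best decision based on the record has error probability
\begin{equation}\label{eq:err}
\tfrac12\big(1-\E|\Lambda_M|\big),\qquad M=q_1\rho_1-q_0\rho_0 .
\end{equation}
The relative entropies are $D(Q\|P)=-\E\log\Lambda$ and $D(P\|Q)=\E\,\Lambda\log\Lambda$. The R\'enyi divergences are determined by the moments $\E\Lambda^a$.

We write $Y\cx Y'$ if $\E F(Y)\le\E F(Y')$ for all convex Lipschitz $F$. By monotone convergence the inequality then extends to lower semicontinuous convex $F$, such as $-\log$. By Blackwell's theorem \cite{Bl}, two likelihood ratios satisfy $\Lambda\cx\Lambda'$ if and only if one Markov kernel sends $Q'$ to $Q$ and $P'$ to $P$. The first record can then be simulated from the second.

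\section{Optimal Gaussian Measurements}

\subsection{The normal form}\label{ss:normal}

We begin with an elementary reduction that removes the squeezers.

\begin{lemma}\label{le:normal}
Up to a relabelling of its record, every Gaussian receiver measures $X(f_1),\dots,X(f_n)$ in turn, where $f_1,\dots,f_n$ are orthonormal modes of the signal and ancillas, and $f_k$ is a function of the earlier outcomes $x_1,\dots,x_{k-1}$. For a static receiver the $f_k$ are fixed. Under $Q$ the $x_k$ are independent and standard normal.
\end{lemma}

\begin{proof}
Let $\Psi$ be the input vector, including the ancillas. Let $\Psi(x_1,\dots,x_k)$ be its value at $X(f_j)=x_j$, $j\le k$. This is a vector in the Fock space over $\{f_1,\dots,f_k\}^\perp$. We show by induction that after $k$ rounds the undetected modes carry $V_k\Psi(x_1,\dots,x_k)$, where $V_k$ is a Gaussian unitary that depends on the record but not on $\Psi$.

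Absorb the next unitary of the receiver into $V_k$. The quadrature to be detected pulls back under $V_k$ to $X(u)+\beta$, with $\beta$ real and $u\ne0$ orthogonal to $f_1,\dots,f_k$. Put $f_{k+1}=u/\|u\|$. The outcome is then $\|u\|x_{k+1}+\beta$.

A quadrature of any other undetected mode pulls back to some $X(u')+\beta'$ that commutes with $X(f_{k+1})$. Hence $\lambda=\langle f_{k+1},u'\rangle$ is real, and the pull-back equals
\[
X(u'')+\lambda X(f_{k+1})+\beta',\qquad u''\perp f_{k+1}.
\]
Thus $V_k$ decomposes over the values $x_{k+1}$, and on each fibre it acts affinely on the remaining quadratures. The fibre is the required $V_{k+1}$. For a static receiver only the displacements depend on the record, so the $f_k$ are fixed. The last claim holds because the vacuum is a product over orthogonal modes.
\end{proof}

A state with at most one photon has a purification
\begin{equation}\label{eq:pur}
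\Psi=m\otimes|0\rangle+\sum_je_j\otimes|1_{\psi_j}\rangle ,
\end{equation}
where $m$ and the orthonormal vectors $e_j$ lie in an auxiliary Hilbert space $\mathsf K$. Put $v(f)=\sum_j\langle f,\psi_j\rangle e_j$. Let $A_0=\sum_fv(f)v(f)^\dag$, the sum being over any orthonormal basis of modes. This is a positive trace-class operator on $\mathsf K$.

\begin{lemma}\label{le:lik}
For a receiver in normal form, let $v_k=v(f_k)$, $Z_0=m$ and
\begin{equation}\label{eq:ZA}
Z_k=Z_{k-1}+x_kv_k,\qquad A_k=A_{k-1}-v_kv_k^\dag .
\end{equation}
Then $A_k\ge0$. After $k$ rounds the unnormalized conditional state of $\mathsf K$, relative to $Q$, is $Z_kZ_k^\dag+A_k$. The likelihood ratio is $\Lambda_k=\|Z_k\|^2+\Tr A_k$.
\end{lemma}

\begin{proof}
Complete $f_1,\dots,f_k$ to an orthonormal basis by modes $f$. By \eqref{eq:hermite},
\[
\Psi(x_1,\dots,x_k)=Z_k\otimes|0\rangle+\sum_fv(f)\otimes|1_f\rangle ,
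\]
and $\sum_fv(f)v(f)^\dag=A_k$. Now trace out the field.
\end{proof}

\subsection{One photon in a known pulse}\label{ss:pure}

Let $\mathcal C$ be the set of convex Lipschitz functions on $[0,\infty)$. For $a\ge0$ define
\[
\T_aF(y)=\E F\big((\sqrt y+\sqrt a\,G)^2\big).
\]
Adding independent normal variables gives $\T_a\T_b=\T_{a+b}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\T_aF(y)\ge F(y+a),\qquad F\in\mathcal C .
\end{equation}

\begin{lemma}\label{le:convex}
$\T_a$ maps $\mathcal C$ into itself. Let $Z_k\in\mathbb C$ and $A_k\ge0$ satisfy \eqref{eq:ZA}, where each $v_k\in\mathbb C$ is a function of $x_1,\dots,x_{k-1}$. Then $\T_{A_k}F(|Z_k|^2)$ is a $Q$-supermartingale for every $F\in\mathcal C$. In particular,
\begin{equation}\label{eq:key}
|Z_n|^2+A_n\cx\big(|Z_0|+\sqrt{A_0}\,G\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a>0$. The variable $(\sqrt y+\sqrt a\,G)^2$ has the law of $a\chi^2_{1+2K}$, where $K$ is Poisson with mean $y/2a$. Put $b_k=\E F(a\chi^2_{1+2k})$. We can realize $\chi^2_{1+2k}$, $k\ge0$, as a random walk with independent, identically distributed positive steps. For $t,t'\ge0$, convexity gives $F(y+t+t')-F(y+t)-F(y+t')+F(y)\ge0$. Hence $b_{k+2}-2b_{k+1}+b_k\ge0$, and
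\[
(\T_aF)''(y)=(2a)^{-2}\,\E\,[b_{K+2}-2b_{K+1}+b_K]\ge0 .
\]
Also $(\T_aF)'=(2a)^{-1}\E[b_{K+1}-b_K]$ is bounded. So $\T_aF\in\mathcal C$.

For $Z,v\in\mathbb C$, choose $\theta\in[0,1]$ with $\mathrm{Re}(\bar Zv)=(2\theta-1)|Z||v|$. For every real $x$,
\[
|Z+xv|^2=\theta\,(|Z|+|v|x)^2+(1-\theta)(|Z|-|v|x)^2 .
\]
Apply the convex function $\T_aF$ and average over a standard normal $x$. By the symmetry of $x$,
\[
\E\,\T_aF(|Z+xv|^2)\le\T_{|v|^2}\T_aF(|Z|^2)=\T_{a+|v|^2}F(|Z|^2).
\]
Take $Z=Z_{k-1}$, $v=v_k$ and $a=A_k$, all of which are known before round $k$. This is the supermartingale property. Together with \eqref{eq:jensen} it gives \eqref{eq:key}.
\end{proof}

The following theorem gives the Gaussian limit for all binary decisions on a single-rail qubit.

\begin{theorem}\label{th:pure}
Let $\psi$ be a mode, and let $M$ be a Hermitian operator on the span of $|0\rangle$ and $|1_\psi\rangle$, with entries $M_{ij}$. Every Gaussian receiver satisfies
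\begin{equation}\label{eq:main}
\Lambda_M\cx M_{00}+2|M_{10}|G+M_{11}G^2 .
\end{equation}
Homodyne detection of $e^{i\arg M_{10}}\psi$ gives equality in law. Hence, for any two states $\rho_0,\rho_1$ on this span and any priors $q_0,q_1$, the least error probability of a Gaussian receiver is
\[
\tfrac12\Big(1-\E\big|M_{00}+2|M_{10}|G+M_{11}G^2\big|\Big),\qquad M=q_1\rho_1-q_0\rho_0 .
\]
\end{theorem}

\begin{proof}
Let $R=\sum_kx_k\langle f_k,\psi\rangle$ and $A=1-\sum_k|\langle f_k,\psi\rangle|^2$. Lemma \ref{le:lik} for pure states, extended by linearity, gives
\[
\Lambda_M=M_{00}+2\,\mathrm{Re}(M_{10}R)+M_{11}(|R|^2+A).
\]
If $M_{11}\ne0$, put $Z=R+\overline{M_{10}}/M_{11}$. Then
\[
\Lambda_M=M_{00}-|M_{10}|^2/M_{11}+M_{11}(|Z|^2+A).
\]
Affine maps preserve $\cx$. So \eqref{eq:key}, with $Z_0=\overline{M_{10}}/M_{11}$ and $A_0=1$, gives \eqref{eq:main}, after replacing $G$ by $-G$ if $M_{11}<0$. Both sides of \eqref{eq:main} are continuous in $M$ in the $L^1$ norm, which covers $M_{11}=0$. For the stated homodyne measurement, $A=0$ and $R=e^{-i\arg M_{10}}x_1$. The error probability follows from \eqref{eq:err}.
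\end{proof}

\begin{corollary}\label{co:err}
At equal priors, the least Gaussian error probability for $(|0\rangle\pm|1_\psi\rangle)/\sqrt2$ is $\frac12(1-\sqrt{2/\pi})\approx0.101$. For the vacuum against a photon received with efficiency $\eta$, it is $\frac12\big(1-\eta\sqrt{2/(\pi e)}\big)$, which is about $0.258$ at $\eta=1$.
\end{corollary}

\begin{proof}
The right side of \eqref{eq:main} is $G$ in the first case and $\eta(G^2-1)/2$ in the second.
\end{proof}

At $\eta=1$, the Wigner-function bound \cite[Lemma 3]{SW} gives only $\frac12(1-2/e)\approx0.132$ for the second problem. The next corollary shows that Wigner positivity of the measurement cannot give the true value.

\begin{corollary}\label{co:sep}
On one mode, let $\Pi_0=\frac12|0\rangle\langle0|$ and $\Pi_1=I-\Pi_0$. Then $\Pi_1$ is a positive combination of spectral projections of quadratures, so both operators have nonnegative Wigner functions. This measurement distinguishes $|0\rangle$ from $|1\rangle$ strictly better than every Gaussian receiver and every limit of Gaussian receivers.
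\end{corollary}

\begin{proof}
We use the vacuum pattern function of homodyne tomography \cite{DLP}. Let
\[
b(x)=1-\int_0^\infty ke^{-k^2/2}\cos(kx)\,dk\ \ge\ 0 .
\]
We have $\langle n|\cos(kX)|n\rangle=e^{-k^2/2}L_n(k^2)$, where $L_n$ is the Laguerre polynomial. Orthogonality of the $L_n$ gives $\langle n|b(X)|n\rangle=1-\frac12\delta_{n0}$. Averaging over the phase removes the off-diagonal entries, so
\[
\Pi_1=\frac1{2\pi}\int_0^{2\pi}b\big(X(e^{i\varphi}\psi)\big)\,d\varphi .
\]
At equal priors this measurement has error probability $1/4$, which is below the limit in Corollary \ref{co:err}.
\end{proof}

\subsection{One photon in a mixed state}\label{ss:mixed}

Timing jitter or dephasing spreads the photon over many modes. Let $\rho$ be any state with at most one photon. Write its one-photon block as $\sum_j\lambda_j|1_{\phi_j}\rangle\langle1_{\phi_j}|$, with $\lambda_j>0$ and orthonormal eigenmodes $\phi_j$. Choose their phases so that $c_j=\langle1_{\phi_j}|\rho|0\rangle\ge0$. Homodyne detection of all the eigenmodes has likelihood ratio
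\[
\Lambda_*=\langle0|\rho|0\rangle+\sum_j\big(2c_jG_j+\lambda_jG_j^2\big).
\]

\begin{theorem}\label{th:mixed}
Let $\rho$ have at most one photon. Let $F''(y)=\int_{[0,\infty)}e^{-sy}\mu(ds)$ for $y>0$, where $\mu$ is a positive measure. Every Gaussian receiver satisfies
\[
\E F(\Lambda_\rho)\le\E F(\Lambda_*).
\]
Homodyne detection of the eigenmodes attains the bound, as a limit if there are infinitely many. In particular it maximizes $D(Q\|P)$, $D(P\|Q)$ and the R\'enyi divergences of orders in $(0,2]$.
\end{theorem}

\begin{proof}
For $s>0$ define
\[
W_s(Z,A)=\det(I+2sA)^{-1/2}\exp\big(-sZ^\dag(I+2sA)^{-1}Z\big).
\]
Fix $Z$, $v$ and a trace-class $A\ge0$. Put $\Gamma=(I+2sA)^{-1}$, $d=1+2s\,v^\dag\Gamma v$ and $b=v^\dag\Gamma Z$. A Gaussian integral over a standard normal $x$ gives
\[
\E W_s(Z+xv,A)=W_s(Z,A)\,d^{-1/2}\exp\big(2s^2(\mathrm{Re}\,b)^2/d\big).
\]
Replacing $A$ by $A+vv^\dag$ multiplies the determinant by $d$ and replaces $\Gamma$ by $\Gamma-2s\Gamma vv^\dag\Gamma/d$. Hence
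\[
W_s(Z,A+vv^\dag)=W_s(Z,A)\,d^{-1/2}\exp\big(2s^2|b|^2/d\big).
\]
Dividing, we obtain the identity
\begin{equation}\label{eq:step}
\E W_s(Z+xv,A)=W_s(Z,A+vv^\dag)\exp\big(-2s^2(\mathrm{Im}\,b)^2/d\big).
\end{equation}
So $W_s(Z_k,A_k)$ is a $Q$-supermartingale. Since $\det(I+2sA)\le e^{2s\Tr A}$ and $\Gamma\le I$, it dominates $e^{-s\Lambda_k}$.

Choose the purification \eqref{eq:pur} with $\psi_j=\sqrt{\lambda_j}\,\phi_j$. Then $A_0=\sum_j\lambda_je_je_j^\dag$, $\|m\|^2=\langle0|\rho|0\rangle$ and $c_j=\sqrt{\lambda_j}\,|e_j^\dag m|$. Integrating over each $G_j$ gives $\E e^{-s\Lambda_*}=W_s(m,A_0)$. Therefore
\begin{equation}\label{eq:laplace}
\E e^{-s\Lambda}\le\E e^{-s\Lambda_*},\qquad s>0 .
\end{equation}

Let $K_s$ solve $K_s''(y)=e^{-sy}$ with $K_s(1)=K_s'(1)=0$, so that $K_s\ge0$. Since $\E\Lambda=\E\Lambda_*=1$, \eqref{eq:laplace} gives $\E K_s(\Lambda)\le\E K_s(\Lambda_*)$ for $s>0$. The case $s=0$ follows by monotone convergence. Now
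\[
F(y)=F(1)+F'(1)(y-1)+\int K_s(y)\,\mu(ds),
\]
and Tonelli's theorem gives the inequality.

Detecting the first $n$ eigenmodes has likelihood ratio $\E[\Lambda_*|G_1,\dots,G_n]$. This converges almost surely to $\Lambda_*$, so Fatou's lemma gives attainment in the limit. The admissible functions include $-\log y$, $y\log y$, $-y^a$ for $0<a<1$, and $y^a$ for $a<0$ or $1<a\le2$.
\end{proof}

The restriction on $F$ cannot be dropped.

\begin{proposition}
There is a single-photon state of rank two for which no Gaussian receiver dominates all the others in the order $\cx$ of likelihood ratios.
\end{proposition}

\begin{proof}
Take orthonormal modes $w_1,w_2,w_3$ and $\Psi=\sum_ku_k\otimes|1_{w_k}\rangle$, where
\[
u_1=(1,0)^T/\sqrt5,\qquad u_2=(1,1)^T/\sqrt5,\qquad u_3=(1,i)^T/\sqrt5 .
\]
Detect $w_1$, then $w_2$, and then $w_3$ at a phase that makes $v_3^\dag Z_2$ real. In every round $v_k^\dag Z_{k-1}$ is real, so $\Lambda_k-\Lambda_{k-1}=2x_kv_k^\dag Z_{k-1}+(x_k^2-1)\|v_k\|^2$. Hence
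\[
\mathrm{Var}\,\Lambda=2\sum_{j,k}|u_j^\dag u_k|^2=2\Tr A_0^2=\mathrm{Var}\,\Lambda_* .
\]
In round two, $\Gamma=I-tu_3u_3^\dag$ with $t>0$, and $b=x_1\big(\frac15-\frac{t(1+i)}{25}\big)$ is almost surely not real. By \eqref{eq:step}, inequality \eqref{eq:laplace} is strict, so $\Lambda$ and $\Lambda_*$ have different laws. Variables ordered by $\cx$ with equal finite variances have equal laws. Thus $\Lambda\cx\Lambda_*$ fails.

A receiver dominating all the others would dominate $\Lambda_*$. By \eqref{eq:laplace} it would have the same Laplace transform as $\Lambda_*$, and hence the same law. It would then fail to dominate $\Lambda$.
\end{proof}

\subsection{Quantum filter for a two-level atom}\label{ss:atom}

Let the atom have $(S,L,H)=(I,\sqrt\kappa\,\sigma_-,\Delta\sigma_+\sigma_-)$. It starts in $|g\rangle$ and is driven by $|1_\xi\rangle$. Its excited-state amplitude $\alpha$ and the output pulse $\psi$ obey the standard one-excitation equations (see \cite{WMSS,Dab})
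\[
\dot\alpha=-(\kappa/2+i\Delta)\alpha-\sqrt\kappa\,\xi,\qquad\alpha(0)=0,\qquad\psi=\xi+\sqrt\kappa\,\alpha .
\]
A fraction $\eta\in(0,1]$ of the output reaches the receiver, and nothing is fed back to the atom. Put
\[
p_e(t)=|\alpha(t)|^2,\qquad p(t)=\eta\int_0^t|\psi(s)|^2ds,\qquad c(t)=1-p_e(t)-p(t).
\]
Thus $c(t)$ is the probability that the photon has been lost or has not yet arrived. The joint state of the atom and the light received up to time $t$ is
\begin{equation}\label{eq:joint}
|\Phi\rangle\langle\Phi|+c\,|g,0\rangle\langle g,0|,\qquad\Phi=\alpha|e,0\rangle+\sqrt\eta\,|g,1_{\psi\mathbf 1_{[0,t]}}\rangle .
\end{equation}

Consider a Gaussian receiver acting on this light. Let $v_k=\sqrt\eta\langle f_k,\psi\rangle$, $Z=\sum_kx_kv_k$ and $A=p-\sum_k|v_k|^2$. Apply Lemma \ref{le:lik} with the atom as part of $\mathsf K$. The conditional state of the atom is
\begin{equation}\label{eq:filter}
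\rho(t)=\frac{(\alpha|e\rangle+Z|g\rangle)(\alpha|e\rangle+Z|g\rangle)^\dag+(c+A)|g\rangle\langle g|}{\Lambda},\qquad\Lambda=1-p+|Z|^2+A .
\end{equation}
In particular the conditional excitation probability is $P_e(t)=p_e(t)/\Lambda$.

Fix decision times $t_1<\dots<t_n$. A Gaussian receiver is \emph{causal} if the rounds completed by time $t_k$ act only on ancillas and on light received before $t_k$. It may store light for later rounds. The \emph{matched homodyne detector} has local oscillator phase $\arg\psi(t)$. In each interval between decision times it measures the mode proportional to $\psi$, and the rest of its photocurrent is independent vacuum noise. For $\Delta=0$ and real $\xi$, it is ordinary homodyne detection at a fixed phase.

\begin{theorem}\label{th:filter}
In this model, let $h_1,\dots,h_n$ be convex Lipschitz functions on $[0,1]$. Among all causal Gaussian receivers and all stopping rules $\tau\in\{1,\dots,n\}$ based on their records, the maximum of $\E_P\,h_\tau(P_e(t_\tau))$ is attained by the matched homodyne detector. This holds for every pulse $\xi$, detuning $\Delta$ and efficiency $\eta$.
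\end{theorem}

\begin{proof}
For $y\ge0$ put
\[
F_k(y)=\big(1-p(t_k)+y\big)\,h_k\Big(\frac{p_e(t_k)}{1-p(t_k)+y}\Big).
\]
This is a perspective of a convex Lipschitz function, so $F_k\in\mathcal C$. Let $Z_{(k)},A_{(k)}$ be the values of $Z,A$ at time $t_k$. Changing from $P$ to $Q$ on each event $\{\tau=k\}$ gives
\[
\E_P\,h_\tau(P_e(t_\tau))=\E F_\tau\big(|Z_{(\tau)}|^2+A_{(\tau)}\big).
\]
Let $\delta_k=p(t_{k+1})-p(t_k)$, $U_n=F_n$ and $U_k=\max(F_k,\T_{\delta_k}U_{k+1})$. By Lemma \ref{le:convex}, $U_k\in\mathcal C$. Put $Y_k=\T_{A_{(k)}}U_k(|Z_{(k)}|^2)$. By \eqref{eq:jensen}, $Y_k\ge F_k(|Z_{(k)}|^2+A_{(k)})$.

The rounds between $t_k$ and $t_{k+1}$ follow \eqref{eq:ZA}, starting from $Z_{(k)}$ and $A_{(k)}+\delta_k$. Lemma \ref{le:convex} gives
\[
\E[Y_{k+1}\mid\text{record up to }t_k]\le\T_{A_{(k)}}\T_{\delta_k}U_{k+1}(|Z_{(k)}|^2)\le Y_k .
\]
In the same way $\E Y_1\le\T_{p(t_1)}U_1(0)$. By optional stopping, every receiver and rule has value at most $\T_{p(t_1)}U_1(0)$.

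For the matched detector, $A_{(k)}=0$ and $Z_{(k)}$ is a real Gaussian random walk. Thus $|Z_{(k)}|^2$ is a Markov chain with transition operators $\T_{\delta_k}$. Stopping at the first $k$ at which $U_k$ and $F_k$ agree on $|Z_{(k)}|^2$ attains the bound.
\end{proof}

With $h_k(y)=(y-\theta)^+$, the theorem says that the matched detector maximizes
\[
\mathrm{Prob}(\text{herald and atom excited})-\theta\,\mathrm{Prob}(\text{herald})
\]
for every $\theta$. It therefore has the best Gaussian trade-off between the probability and the fidelity of heralding. We next compare with unrestricted measurements.

\begin{proposition}\label{pr:all}
Let $p_e(t)>0$. For any measurement of the light received up to time $t$, almost surely
\begin{equation}\label{eq:all}
P_e\le\frac{p_e}{1-p},\qquad 1-\Tr\rho(t)^2\ge\frac{2c}{p_e}\,P_e^2 .
\end{equation}
Photon counting maximizes $\E_P\,h(P_e(t))$ for every convex $h$. The second inequality is an equality whenever \eqref{eq:filter} holds with $A=0$.
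\end{proposition}

\begin{proof}
By \eqref{eq:joint}, any set $O$ of outcomes has $P(O)\ge(1-p)Q(O)$ and $\mathrm{Prob}(O\text{ and excited})=p_eQ(O)$. Hence $P_e=p_e\,dQ/dP\le p_e/(1-p)$. The mean of $P_e$ is always $p_e$. Under photon counting $P_e$ takes only the two extreme values, so it maximizes every convex function.

Again by \eqref{eq:joint}, $\rho(t)=\sigma+(cP_e/p_e)|g\rangle\langle g|$, where $\sigma\ge0$ and $\langle e|\sigma|e\rangle=P_e$. So $1-\Tr\rho(t)^2=2\det\rho(t)=2\det\sigma+2cP_e^2/p_e$. When $A=0$, $\sigma$ has rank one.
\end{proof}

\begin{remark}\label{re:reverse}
For receivers with $A=0$, averaging \eqref{eq:all} gives
\[
\E_P\big[1-\Tr\rho(t)^2\big]=2c\,\big(p_e+\mathrm{Var}_P(P_e)/p_e\big).
\]
So, when $c>0$, their ranking by mean purity is the reverse of their ranking by the variance of $P_e$. The least mean impurity $2cp_e$ is approached by Wiseman's adaptive phase measurement \cite{W95}. Indeed, cut the received pulse into $n$ slices of equal energy and choose the phases so that $\mathrm{Re}(\bar Z_{k-1}v_k)=0$. Then $|Z|^2=(p/n)\sum_kx_k^2\to p$ in $Q$-probability. Since $\Lambda\ge p_e$, we get $\E_PP_e^2=p_e^2\,\E\Lambda^{-1}\to p_e^2$.
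\end{remark}

\begin{remark}
We can now revisit the simulations of \cite{DZA}. There $\psi$ is real, $\eta=1$, and a beam splitter sends amplitudes $s_{11},s_{21}$ to two detectors with records $Y_1,Y_2$.
\begin{itemize}
\item For the Q-P pair of homodyne detectors, $A=0$ and $Z=\int_0^t\psi\,(s_{11}dY_1-is_{21}dY_2)$. The simulations use $s_{11}=\sqrt{1-r^2}$ and $s_{21}=ir$. Then $Z$ is real, and the trajectories have exactly the law of the matched detector for every $r$. This explains the equal performance observed there, and Theorem \ref{th:filter} shows that it is the Gaussian optimum.

\item With a counter at the second port, a click leaves the atom in $|g\rangle$. Before a click, \eqref{eq:filter} holds with $A=0$ and $Z=s_{11}\int_0^t\psi\,dY_1$. For convex $h$ with $h(0)=0$ we get $\E_Ph(P_e)=\E[\Lambda h(p_e/\Lambda)]$, where $\Lambda=1-p+p|s_{11}|^2G^2$. The function $yh(p_e/y)$ is nonincreasing. So every convex score is nondecreasing in the fraction sent to the counter.

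\item The ceiling $P_e\le0.8$ reported there for photon counting does not hold, because the absence of a click is informative. The no-click value is $p_e/(1-p)$, in agreement with \cite{Dab}. For the Gaussian pulse of \cite{DZA}, with $\kappa=1$ and $\Omega=1.5$, it is about $0.98$ at time $1.5$ after the peak, and it occurs with probability about $0.71$.
\end{itemize}
\end{remark}

\subsection{Several photons}\label{ss:many}

Let the signal be either the vacuum or $B^\dag(\psi_1)\cdots B^\dag(\psi_N)|0\rangle$, with orthonormal pulses $\psi_j$ and no loss. Separate homodyne detection of the pulses gives $\Lambda=\prod_jG_j^2$. Hence $D(Q\|P)=Nd_*$, where
\[
d_*=-\E\log G^2=\gamma+\log2\approx1.270 .
\]
Call a receiver \emph{pulsewise} if each pulse has its own ancillas, and each round acts on only one pulse and its ancillas. Outcomes may be fed forward between the pulses in any order.

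\begin{theorem}\label{th:many}
For $N$ lossless photons in orthonormal pulses, the following hold.
\begin{enumerate}
\item[(i)] Every static Gaussian receiver has $D(Q\|P)\le Nd_*$.
\item[(ii)] Every pulsewise Gaussian receiver has $D(Q\|P)\le Nd_*$.
\item[(iii)] For $N=2$, there is a Gaussian receiver with four rounds and $D(Q\|P)>2d_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Additional rounds cannot decrease $D(Q\|P)$. So we may assume that the span of the fixed modes $f_1,\dots,f_n$ contains every $\psi_j$. The Hermite polynomials are monic, so $\Lambda=|w(x)|^2$ for a polynomial $w$ of degree $N$ whose top homogeneous part is
\[
\prod_{j=1}^N\ell_j(x),\qquad\ell_j(x)=\sum_k\langle f_k,\psi_j\rangle x_k .
\]
We use the substitution behind Chebyshev's extremal theorem. For $x,y\in\mathbb R^n$, the function
\[
\zeta\mapsto\zeta^Nw\Big(\frac{\zeta(x-iy)+\zeta^{-1}(x+iy)}2\Big)
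\]
is a polynomial in $\zeta$. Its value at $0$ is $\prod_j\ell_j\big(\frac{x+iy}2\big)$, and its modulus at $e^{i\theta}$ is $|w(x\cos\theta+y\sin\theta)|$. Subharmonicity of the logarithm of its modulus gives
\[
\sum_j\log\Big|\ell_j\Big(\frac{x+iy}2\Big)\Big|^2\le\frac1{2\pi}\int_0^{2\pi}\log|w(x\cos\theta+y\sin\theta)|^2\,d\theta .
\]
Average over independent standard normal vectors $x$ and $y$. The right side becomes $\E\log\Lambda$. Each $\ell_j$ has a unit coefficient vector, so $|\ell_j(\frac{x+iy}2)|^2$ is exponential with mean $1/2$. Its logarithm has mean $-\gamma-\log2$. Hence $\E\log\Lambda\ge-Nd_*$.

(ii) Apply the reduction of Lemma \ref{le:normal} within each pulse. The conditional vector remains a product, so $\Lambda=\prod_j(|Z^{(j)}|^2+A^{(j)})$. Each pair $(Z^{(j)},A^{(j)})$ starts at $(0,1)$ and follows \eqref{eq:ZA}, with $v_k=0$ in rounds spent on other pulses. Apply \eqref{eq:key} with $-\log$ to each factor and add.

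(iii) Use balanced beam splitters to write $\psi_j=(u_j+w_j)/\sqrt2$, with $u_1,u_2,w_1,w_2$ orthonormal. First detect $u_1$ and $u_2$, with outcomes $r_1,r_2$. The remaining vector is
\[
\tfrac12\big(r_1+B^\dag(w_1)\big)\big(r_2+B^\dag(w_2)\big)|0\rangle .
\]
We compare two ways to finish. Detecting $w_1$ and $w_2$ gives
\[
\Lambda=\tfrac14\big|(r_1+x_3)(r_2+x_4)\big|^2 .
\]
If this is always done, then $D(Q\|P)=2d_*$. Alternatively, detect $f_3=(w_1+w_2)/\sqrt2$ and $f_4=i(w_1-w_2)/\sqrt2$. Since $B^\dag(w_1)B^\dag(w_2)=\frac12(B^\dag(f_3)^2+B^\dag(f_4)^2)$, \eqref{eq:hermite} gives
\[
\Lambda=\tfrac14\big|(r_1+\bar z)(r_2+z)-1\big|^2,\qquad z=(x_3+ix_4)/\sqrt2 .
\]
The Appendix proves
\begin{equation}\label{eq:num}
\E\log\big||2+z|^2-1\big|<1.016,\qquad\E\log\big|(2+x_3)(2+x_4)\big|>1.036 .
\end{equation}
So at $r_1=r_2=2$ the second ending has the smaller conditional mean of $\log\Lambda$.

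For the second ending this mean is upper semicontinuous in $(r_1,r_2)$, by Fatou's lemma. For the first it is continuous, by \eqref{eq:series2}. The strict inequality therefore persists on a disc around $(2,2)$, which has positive $Q$-probability. Use the second ending on this disc and the first elsewhere. This lowers $\E\log\Lambda$ strictly below $-2d_*$.
\end{proof}

\begin{remark}
By the classical Stein lemma and data processing, as in \cite[Proposition 3]{GRTAL}, the optimal $D(Q\|P)$ per pulse is the exponent of the probability of missing a long train of photons, at vanishing false-alarm probability. This exponent equals $\gamma+\log2$ for static receivers and for pulsewise receivers. Repeating the receiver in (iii) on successive pairs gives a strictly larger exponent.
\end{remark}

\section{Conclusions}\label{se:con}

For one photon in a known pulse, additional detectors, squeezing, memory and feed-forward do not improve on homodyne detection, either in binary decisions or in heralding the excitation of a ground-state atom without feedback. For a mixed photon tested against the vacuum, homodyne detection of the eigenmodes remains optimal for the relative entropies and the R\'enyi divergences of order up to two, although not for every convex criterion. For two photons, feed-forward combined with interference gives a gain in relative entropy that neither gives alone.

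We have not determined the Stein exponent of a photon train for general Gaussian receivers; we have only shown that it exceeds $\gamma+\log2$. The Gaussian limit for distinguishing two different single-photon pulses also remains open.

\section{Appendix}

We prove \eqref{eq:num}. Let $\nu_k(\lambda)$ be the probability that a Poisson variable with mean $\lambda$ is at least $k$.

\emph{First inequality.} The law of $|2+z|^2$ is the mixture of the densities $g_k(s)=s^ke^{-s}/k!$, with $k$ Poisson of mean $4$. Put
\[
I_k=\int_0^\infty g_k(s)\log|s-1|\,ds,\qquad J_k=\mathrm{p.v.}\int_0^\infty\frac{g_k(s)}{s-1}\,ds .
\]
Integration by parts gives $I_0=J_0=-\mathrm{Ei}(1)/e=-0.69717\ldots$. Since $g_k'=g_{k-1}-g_k$, it also gives $I_k-I_{k-1}=J_k$ for $k\ge1$. Dividing $s^k$ by $s-1$ gives
\[
J_k=\frac1{k!}\Big(J_0+\sum_{j<k}j!\Big)\in(0,1),\qquad k\ge1 .
\]
Therefore
\[
\E\log\big||2+z|^2-1\big|=J_0+\sum_{k\ge1}\nu_k(4)J_k .
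\]
Rounded upward, the first ten terms of the sum are
\[
0.2973,\ 0.5918,\ 0.4195,\ 0.2196,\ 0.1031,\ 0.0458,\ 0.0192,\ 0.0075,\ 0.0028,\ 0.0010 .
\]
Their total is less than $1.708$. The remainder is at most $\sum_{k>10}\nu_k(4)<0.005$. So the expectation is less than $-0.697+1.708+0.005=1.016$.

\emph{Second inequality.} The variable $(r+G)^2$ has the law of $\chi^2_{1+2K}$, with $K$ Poisson of mean $r^2/2$. Also $\E\log\chi^2_{2k+1}-\E\log\chi^2_{2k-1}=2/(2k-1)$. Hence
\begin{equation}\label{eq:series2}
\E\log(r+G)^2=-\gamma-\log2+\sum_{k\ge1}\frac{2\,\nu_k(r^2/2)}{2k-1},
\end{equation}
and the series converges locally uniformly in $r$. At $r=2$ the left side equals $\E\log|(2+x_3)(2+x_4)|$. All terms of the sum are positive. Rounded downward, the first five are
\[
1.7293,\ 0.3959,\ 0.1293,\ 0.0408,\ 0.0117 ,
\]
with total $2.3070$. Since $\gamma+\log2<1.2704$, the expectation exceeds $1.036$.

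\end{document}
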